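# Low-dimensional polynomials and deep ReLU networks are learnable from $O(d)$ samples under every smoothed input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a target on $\mathbb R^d$ that depends on $r$ unknown directions and is either a degree-$q$ polynomial or a bias-free ReLU network of any depth. For Gaussian inputs, both classes can be learned with nearly linear sample size, in time whose exponent in $d$ is an absolute constant. The known analyses rely on rotation invariance or on knowledge of the input density. We prove that neither is needed. Take any distribution, or any fixed data set, with bounded second moment matrix, and perturb it by Gaussian noise of arbitrarily small constant variance. Then both classes can be learned from $n=O(d)$ samples in fixed polynomial time. For polynomials, the sample size does not depend on the accuracy or on any condition number, and a small constant fraction of the labels may be arbitrary. We start from the observation of Lee, Oko, Suzuki and Wu that a power of the label turns any polynomial link into a quadratic problem. We impose this relation as a pointwise inequality, which gives a convex program whose analysis does not use Hermite expansions.

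## 1 Introduction

A multi-index model is a function of a few linear projections of a high-dimensional input. We consider

$$
y_i=f_*(x_i)+e_i,\qquad f_*(x)=g_*(U^\top x),\qquad x_i=\bar x_i+\sigma\xi_i,\qquad \xi_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d). \tag{1}
$$

The matrix $U\in\mathbb R^{d\times r}$ and the link $g_*$ are unknown, and $e_i$ is label noise. The base points $\bar x_i$ may be deterministic, or drawn independently from an unknown distribution. We only normalize the inputs so that their second moment matrix is at most $I_d$.

The case $\bar x_i=0$, $\sigma=1$ is well understood. Chen and Meka [CM20] learn polynomial links from $\tilde O(d)$ samples. Chen, Klivans and Meka [CKM21] show that learning bias-free ReLU networks is *fixed-parameter tractable*: the running time is a fixed polynomial in $d$, times a function of the other parameters. Lee, Oko, Suzuki and Wu [LOSW24] obtain near-linear sample complexity for single-index polynomials using SGD. All three results rest on a nonlinear transformation of the labels, after which the hidden directions appear in low-order Gaussian moments.

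The case $\sigma=0$ with arbitrary base points is intractable. On the Boolean cube, both classes contain the sparse parities, and statistical query algorithms need $d^{\Omega(r)}$ time to learn a parity of $r$ bits [BFJ+94]. It has remained unclear whether the positive results reflect the function classes or the special structure of the Gaussian. Model (1) puts this question in the framework of smoothed analysis [ST04, KKM13]:

> *Are low-dimensional polynomials and deep ReLU networks learnable in fixed polynomial time, from a linear number of samples, when the inputs are arbitrary up to a small random perturbation?*

### 1.1 Our Contributions

We show that they are.

**Theorem (informal).** *In model (1), the following hold with high probability over the inputs, for all targets simultaneously.*

1. *Every degree-$q$ polynomial in $r$ directions can be recovered to any accuracy $\varepsilon$ from $n=e^{C(q,r)/\sigma^2}d$ noiseless samples, in time $O_{q,r}(\mathrm{poly}(n)\log(1/\varepsilon))$.*
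2. *Every 1-Lipschitz bias-free ReLU network with $r$ first-layer units can be recovered to accuracy $\varepsilon$ from $n=e^{O(r/(\varepsilon\sigma)^2)}d$ samples, in time $e^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(n)$.*

The formal statements are Theorems 6 and 8. We add four remarks.

- The inputs may have dependent coordinates, no symmetry, and no finite moment beyond the second. The algorithms do not know or estimate the input law.
- Accuracy is measured uniformly on the unit ball. The guarantees therefore transfer to other test distributions.
- The first result strengthens [CM20] even for Gaussian inputs. It removes the logarithmic factors, the dependence of $n$ on $\varepsilon$, and the non-degeneracy assumption. It also tolerates corrupted labels.
- The bounds are exponential in $1/\sigma^2$, so they are not polynomial smoothed bounds in the sense of [ST04]. For uniform recovery of networks this dependence is necessary (Proposition 10). For polynomials we do not know whether it is.

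| Method | Inputs | Targets | Sample size in $d$ |
|---|---|---|---|
| Polynomial regression | general | polynomials | $d^{q}$ |
| [CM20] | Gaussian | non-degenerate polynomials | $d\,\mathrm{polylog}\,d$ |
| [LOSW24] | Gaussian | polynomials, $r=1$ | $d\,\mathrm{polylog}\,d$ |
| [CKM21, DIKR25] | Gaussian | bias-free networks | fixed polynomial |
| **This work** | **any smoothed law** | **both classes** | $O(d)$ |

## 2 Problem Setting and Prior Works

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $B_R$ for the centered ball of radius $R$. For $Q\succeq0$, let $\|x\|_Q=(x^\top Qx)^{1/2}$. The orthogonal projection onto a subspace $W$ is $\Pi_W$. For functions, $\|f\|_\infty=\sup_{x\in B_1}|f(x)|$.

A function has *rank at most $r$* if $f=f\circ\Pi$ for an orthogonal projection $\Pi$ of rank at most $r$. Rank is subadditive, and composition with a linear map does not increase it. The class $\mathcal P_{q,r}$ consists of the polynomials of degree at most $q$ and rank at most $r$. We set

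$$
\mathcal K_m=\{H\in\mathbb R^{d\times d}:\ 0\preceq H\preceq I_d,\ \operatorname{tr}H\le m\}.
$$

Running times count real arithmetic operations, with roots and eigendecompositions treated as polynomial-time primitives. The degree of every $\mathrm{poly}(\cdot)$ is an absolute constant.

### 2.1 Complexity of Learning Multi-index Models

- **Gaussian inputs.** The sample complexity of efficient learning is described by the generative exponent [DPLB24] and its multi-index version [DLB25]; see also [CWL+26, DKLM26]. This exponent is at most 2 for polynomials. The result of [CKM21] was extended to all positively homogeneous Lipschitz links in [DIKR25].
- **Structured non-Gaussian inputs.** Existing extensions assume elliptical or spherical symmetry [Li91, JKMS25], closeness to such a law [BPZ23], or access to the score function [JSA15]. Quadratic targets are special, because lifting turns them into low-rank matrix recovery [CSV13].
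- **Smoothed inputs.** For Boolean concepts, polynomial regression succeeds under Gaussian smoothing and tail assumptions, even agnostically [KKM13, CKK+24]. The exponent of $d$ then grows with the other parameters, unless the base points have bounded norm. In (1) their norm is typically of order $\sqrt d$. Some other kinds of smoothing leave neural networks hard to learn [DSV23].

To our knowledge, neither part of the informal theorem was previously known for smoothed inputs.

### 2.2 Can Label Transformations Go Beyond Gaussian Data?

The key lemma of [LOSW24] says that every nonconstant univariate polynomial $g$ has a power $g^k$ with a nonzero Hermite coefficient of degree one or two. The exponent $k$ is bounded in terms of $\deg g$. The proof builds on the thresholding argument of [CM20]. A high even power concentrates where $|g(z)|$ is large, and there $z^2$ is large too.

The conclusion of this lemma concerns Gaussian expectations, but its reason is deterministic: a large label certifies a large hidden projection. If $f=f\circ\Pi$ has degree at most $q$, then

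$$
|f(x)|^{2/q}\le 4\,\|f\|_\infty^{2/q}\,(1+x^\top\Pi x)\qquad\text{for every }x. \tag{2}
$$

This follows from Chebyshev's growth bound (Appendix B). After the power transformation, the inequality is *linear in $\Pi$*, whatever the degree. We can therefore relax $\Pi$ to a matrix in $\mathcal K_r$, as PhaseLift [CSV13] does for quadratic equations.

### 2.3 Challenges in Establishing Statistical Guarantees

**The relaxation can overfit.** The matrix $H=(r/d)I_d$ carries no information, yet for isotropic data it typically gives $x^\top Hx\approx r$. We need samples that rule out all such matrices at once, using second moments only.

**The tail can hide directions.** For $f(x)=x_1^3+x_2$, the largest labels say little about $x_2$. Gaussian algorithms find the directions in stages, using the independence of orthogonal projections. We have no such independence.

**Large labels are rare.** Our analysis of one convex program needs a sample size exponential in $1/\varepsilon^2$. Removing this dependence requires a second step.

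## 3 Learning Polynomial $f_*$ from Smoothed Inputs

We use only two properties of the inputs.

**Assumption 1.** The inputs $x_1,\dots,x_n$ are independent. For some $\sigma\in(0,1]$, their average law $\mu=\frac1n\sum_i\mathrm{Law}(x_i)$ satisfies:

- (a) $\mathbb E_\mu[xx^\top]\preceq I_d$;
- (b) $\mu(S)^2\le e^{\|a\|^2/\sigma^2}\mu(S+a)$ for all Borel sets $S$ and all $a\in\mathbb R^d$.

**Lemma 1.** *Condition (b) holds for $\mathcal N(0,\sigma^2I_d)$. It also holds for every product of positive densities whose logarithms are $1/\sigma$-Lipschitz. It is preserved by translations and mixtures, and hence by adding an independent random vector.*

Thus model (1) satisfies Assumption 1 whenever $\frac1n\sum_i\mathbb E[\bar x_i\bar x_i^\top]\preceq(1-\sigma^2)I_d$. Products of Laplace, logistic or finite-variance Student laws satisfy it after scaling, without any perturbation.

**Assumption 2.** The target satisfies $f_*\in\mathcal P_{q,r}$ and $\|f_*\|_\infty\le B$. All but at most $\beta n$ labels satisfy $|y_i-f_*(x_i)|\le\tau$. The bounds $B,\tau>0$ are known, and $\beta$ is defined in (3).

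The target and the label errors may be chosen after seeing the inputs. For noiseless labels, $\tau$ can be any positive number.

### 3.1 Learning Algorithm

Fix the constants

$$
\begin{gathered}
m=4r,\qquad s=32q^2\sqrt m,\qquad \Lambda=2s^2,\qquad M=4(6s)^q,\qquad \kappa=(1+\sqrt q)(q+1)(6\sqrt r)^q,\\
\varepsilon_0=\frac1{2\kappa M},\qquad R=\frac{4q^2M}{\varepsilon_0},\qquad \beta=\frac{e^{-R^2/\sigma^2}}{48\Lambda}.
\end{gathered}\tag{3}
$$

Note that $s\le R\le(2qr)^{O(q)}$.

**The subroutine $\mathsf{Lift}$.** Given labels $v\in\mathbb R^n$, define

$$
z_i=\min\Big\{\frac{|v_i|^{2/q}}{16},\ \Lambda\Big\},\qquad L_v(H)=\frac1n\sum_{i=1}^n\big(z_i-1-x_i^\top Hx_i\big)_+ . \tag{4}
$$

Compute $H\in\mathcal K_m$ minimizing the convex function $L_v$ to additive accuracy $\Lambda\beta$. *Accept* if $L_v(H)\le2\Lambda\beta$. In that case, return the span $W$ of the eigenvectors of $H$ with eigenvalue above $s^2/R^2$. The trace bound gives $\dim W\le R^2$.

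For such a subspace, let $\mathcal N(W)$ be an $\varepsilon_0/2$-net, in $\|\cdot\|_\infty$, contained in

$$
\{p\in\mathcal P_{q,2r}:\ p=p\circ\Pi_W,\ \|p\|_\infty\le1\}.
$$

In an orthonormal basis of $W$, this net depends only on $q$, $r$ and $\dim W$. Its size is $O_{q,r}(1)$.

> **Algorithm 1.** Start from $f_0=0$ and $\theta_0=B$. While $\varepsilon_0\theta_t\ge\tau$, repeat:
>
> 1. **Find a subspace.** Run $\mathsf{Lift}$ on $v_i=(y_i-f_t(x_i))/\theta_t$ to obtain $W$.
> 2. **Find a correction.** Choose any $p\in\mathcal N(W)$ such that $\mathsf{Lift}$ accepts the labels $(v_i-p(x_i))/\varepsilon_0$.
> 3. **Restore the rank.** Set $f_{t+1}=\mathsf{Trunc}(f_t+\theta_tp)$ and $\theta_{t+1}=\theta_t/2$.
>
> Output the last iterate $\hat f$.

The map $\mathsf{Trunc}$ is a truncated singular value decomposition, described in Lemma 5. Every round uses the same $n$ samples.

### 3.2 Convergence and Sample Complexity

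Randomness enters the analysis through one event.

**Definition 2.** The inputs are *$R$-spread* if, for every $Q\succeq0$ and every $a\in B_R$, at least $\frac1{16}e^{-R^2/\sigma^2}n$ indices satisfy

$$
\|x_i-a\|_Q\le4\sqrt{\operatorname{tr}Q}.
$$

**Proposition 3.** *There is an absolute constant $c$ such that the following holds under Assumption 1. Let $R\ge1$, $\delta\in(0,1)$ and $n\ge e^{cR^2/\sigma^2}(d+\log(2/\delta))$. With probability at least $1-\delta$, the inputs are $R$-spread and $\max_i\|x_i\|^2\le2nd/\delta$.*

**Subspace recovery guarantee.** On this event, $\mathsf{Lift}$ both finds the relevant directions of a polynomial and estimates its norm.

**Proposition 4.** *Let the inputs be $R$-spread, with the constants (3). Let $h\in\mathcal P_{q,m}$, and suppose $|v_i-h(x_i)|\le1$ for all but at most $\beta n$ indices.*

1. *If $\|h\|_\infty\le1$, then $\mathsf{Lift}$ accepts $v$.*
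2. *If $\mathsf{Lift}$ accepts $v$, then $\|h\|_\infty\le M$ and $\|h-h\circ\Pi_W\|_\infty\le\varepsilon_0/2$.*

**Strong recovery.** Adding a correction increases the rank. The next lemma reduces it again at the cost of a constant factor. It is the quasi-optimality of the higher-order SVD [DDV00].

**Lemma 5.** *There is a map $\mathsf{Trunc}:\mathcal P_{q,3r}\to\mathcal P_{q,r}$, computable in time $O_{q,r}(d)$, such that $\|f-\mathsf{Trunc}(p)\|_\infty\le\kappa\|f-p\|_\infty$ for all $f\in\mathcal P_{q,r}$ and $p\in\mathcal P_{q,3r}$.*

**Putting things together.** Each round halves the error bound, which gives our first main result.

**Theorem 6.** *There is $C=(2qr)^{O(q)}$ such that $\beta\ge e^{-C/\sigma^2}$ and the following holds. Under Assumption 1, let*

$$
n\ge e^{C/\sigma^2}\big(d+\log(2/\delta)\big).
$$

*With probability at least $1-\delta$, for all targets and labels satisfying Assumption 2, Algorithm 1 returns $\hat f\in\mathcal P_{q,r}$ with*

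$$
\|\hat f-f_*\|_\infty\le C\tau .
$$

*Its running time is $O_{q,r}\big(\mathrm{poly}(n)\log(2+B/\tau)\big)$.*

The dependence on $d$ is optimal, since linear targets already require $d$ samples. The error $\hat f-f_*$ has rank at most $2r$. By (2), its $L^2$ norm is therefore $O_{q,r}(\tau)$ under any test distribution whose one-dimensional marginals have uniformly bounded moments of order $2q$.

## 4 Proof Sketch

### 4.1 Smoothed Data Comes Close to Every Point of a Ball

Fix $Q$ of trace one. By Markov's inequality, half of the mass of $\mu$ lies within constant $Q$-distance of the origin. Assumption 1(b) then places mass of order $e^{-R^2/\sigma^2}$ within the same distance of any $a\in B_R$. This distance does not grow with $R$.

The statement must hold on the sample for all $Q$, a family with about $d^2$ parameters. A random projection replaces $Q$ by a matrix of rank $O(R^2/\sigma^2)$. The resulting family of sets has VC dimension linear in $d$.

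### 4.2 Power Transformation Reveals All Directions at Once

Let $H$ be an accepted matrix and let $h=h\circ\Pi$. Apply the spread property with $Q=H+\Pi$. Each $a\in B_R$ then has a sample that is close to it in two senses: in the learned metric, and in the true hidden coordinates. If $\|a\|_H$ is moderate, the constraint at that sample bounds its label.

It follows that $h$ is bounded on an ellipsoid by a constant independent of $R$. This ellipsoid has length of order $R$ in every direction that $H$ neglects. A polynomial bounded on a long ellipsoid is nearly constant along the long axes. So $H$ cannot neglect a relevant direction, even one that appears only in low-degree terms.

### 4.3 Reusing the Sample Gives Linear Convergence

The rescaled residual $(f_*-f_t)/\theta_t$ is again a low-rank polynomial of norm at most one. It depends on the data, but Proposition 4 holds for all polynomials at once. Constant relative accuracy can therefore be achieved repeatedly on one sample.

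## 5 Beyond Polynomial Link Functions

A ReLU network can be bounded along a direction and still depend on it, so the argument of Section 4.2 no longer applies. We instead transform *differences* of labels. Let $f_*$ be 1-Lipschitz and of rank at most $r$, with $|y_i-f_*(x_i)|\le1$ for all $i$. We find $H\in\mathcal K_r$ such that

$$
\big(|y_i-y_j|-2\big)_+^2\le1+(x_i-x_j)^\top H(x_i-x_j)\qquad\text{for all }i,j. \tag{5}
$$

Hokanson and Constantine [HC21] proposed a program of this form for parameter reduction in computational science. Our contribution is the recovery guarantee.

### 5.1 Sample Complexity for Subspace Recovery

Fix $\gamma\in(0,1)$. In this section, $R=20\sqrt{2r}/\gamma$, and $W$ is the span of the eigenvectors of $H$ with eigenvalue above $\gamma^2$. Thus $\dim W\le r/\gamma^2$. Let $j(a)$ be the first index minimizing $\|x_j-a\|_H$.

**Proposition 7.** *Program (5) is feasible. If the inputs are $R$-spread, every solution satisfies, for all $a,b\in B_R$,*

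$$
|f_*(a)-f_*(b)|\le\|a-b\|_H+\gamma R,\qquad |y_{j(a)}-f_*(a)|\le\gamma R .
$$

Every Lipschitz multi-index function can thus be learned at a coarse scale. For homogeneous functions, the coarse scale determines all others.

### 5.2 Generalization Error Guarantee

Call $f$ *positively homogeneous* if $f(tx)=tf(x)$ for all $t\ge0$. A bias-free ReLU network with $r$ first-layer units is positively homogeneous and has rank at most $r$, whatever its depth and its other widths.

**Theorem 8.** *There are an absolute constant $c$ and an algorithm with the following guarantee. Under Assumption 1, let $\varepsilon\in(0,1)$ and*

$$
n\ge e^{cr/(\varepsilon\sigma)^2}\big(d+\log(2/\delta)\big).
$$

*With probability at least $1-\delta$, the following holds for every positively homogeneous 1-Lipschitz $f_*$ of rank at most $r$, and all labels with $|y_i-f_*(x_i)|\le1$. The algorithm returns $\hat f$ with*

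$$
\|\hat f-f_*\|_\infty\le\varepsilon,\qquad \mathbb E_{x\sim\nu}\big[(\hat f(x)-f_*(x))^2\big]\le2r\varepsilon^2
$$

*for every distribution $\nu$ with $\mathbb E_\nu[xx^\top]\preceq I_d$. The running time is $\mathrm{poly}(n)\cdot\exp\big(O(r^2\varepsilon^{-2}\log(2r/\varepsilon))\big)$.*

For subspace recovery, convexity can replace homogeneity.

**Corollary 9.** *In Proposition 7, suppose $f_*$ is convex. Then every subgradient of $f_*$ at a point of $B_{R/2}$ lies within distance $3\gamma$ of $W$.*

This covers max-affine regression with intercepts, for which the subspace estimator of [GPGR22] is analyzed under Gaussian inputs.

Finally, the dependence of Theorem 8 on $\varepsilon$ and $\sigma$ is optimal up to the constant in the exponent.

**Proposition 10.** *Let $r=1$ and $\varepsilon,\sigma\le1/2$. Any estimator achieving $\|\hat f-f_*\|_\infty\le\varepsilon$ with probability at least $3/4$ throughout the setting of Theorem 8 needs $n\ge\frac14e^{1/(8\varepsilon^2\sigma^2)}$. With noiseless labels, it still needs $n\ge\frac12e^{1/(8\sigma^2)}$.*

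## 6 Conclusion and Future Directions

Linear sample complexity and fixed-parameter tractability hold, for low-dimensional polynomials and bias-free ReLU networks, under every smoothed input distribution with bounded second moments. The power transformation of [LOSW24] extends to this setting once it is used as a pointwise constraint.

Several questions remain. We do not know whether polynomials can be learned efficiently from $d\cdot\mathrm{poly}(1/\sigma)$ samples. We treat label noise as adversarial, so independent noise is not averaged out. General networks with biases are learned only at the coarse scale of Proposition 7. It is also open whether gradient training with reused data achieves similar guarantees under smoothed inputs.

## References

- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
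- [BPZ23] J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. NeurIPS 2023.
- [CKK+24] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.
- [CKM21] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
- [CM20] S. Chen, R. Meka. Learning polynomials in few relevant dimensions. COLT 2020.
- [CSV13] E. Candès, T. Strohmer, V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. Comm. Pure Appl. Math., 2013.
- [CWL+26] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
- [DDV00] L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl., 2000.
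- [DIKR25] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. 2025.
- [DKLM26] L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
- [DLB25] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. 2025.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
- [DSV23] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS 2023.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
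- [GPGR22] A. Ghosh, A. Pananjady, A. Guntuboyina, K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. IEEE Trans. Inf. Theory, 2022.
- [HC21] J. Hokanson, P. Constantine. A Lipschitz matrix for parameter reduction in computational science. SIAM J. Sci. Comput., 2021.
- [JKMS25] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. 2025.
- [JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. 2015.
- [Kel28] O. D. Kellogg. On bounded polynomials in several variables. Math. Z., 1928.
- [KKM13] D. Kane, A. Klivans, R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. COLT 2013.
- [Li91] K.-C. Li. Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc., 1991.
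- [LOSW24] J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- [Men15] S. Mendelson. Learning without concentration. J. ACM, 2015.
- [ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM, 2004.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A. Geometry of Smoothed Data

### A.1 Proof of Lemma 1

Let $\nu$ have a positive density $\phi$. By Cauchy–Schwarz,

$$
\nu(S)^2=\Big(\int_{S+a}\phi(x-a)\,dx\Big)^2\le\nu(S+a)\int\frac{\phi(x-a)^2}{\phi(x)}\,dx .
$$

For $\mathcal N(0,\sigma^2I_d)$, the last integral equals $e^{\|a\|^2/\sigma^2}$.

For a product density, the integral factors over coordinates. Put $u=|a_j|/\sigma$. The ratio $\ell(t)=\phi_j(t-a_j)/\phi_j(t)$ lies in $[e^{-u},e^u]$ and has mean one under $\phi_j$. Taking expectations in $(e^u-\ell)(\ell-e^{-u})\ge0$ gives $\mathbb E\ell^2\le2\cosh u-1\le e^{u^2}$. Multiplying over $j$ proves (b).

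Translation invariance is immediate. For a mixture of laws $\nu$ satisfying (b), Jensen's inequality gives

$$
(\mathbb E\,\nu(S))^2\le\mathbb E[\nu(S)^2]\le e^{\|a\|^2/\sigma^2}\,\mathbb E\,\nu(S+a).\qquad\blacksquare
$$

### A.2 Proof of Proposition 3

As in the small-ball method [Men15], we control frequencies of events and never need empirical moments to concentrate. Let $\hat\mu$ be the empirical law of the inputs. We use two standard facts.

- A class of sets defined by one polynomial inequality of bounded degree in $\ell$ real parameters has VC dimension $O(\ell)$ [GJ95].
- For a class of VC dimension $V$, with probability at least $1-\delta/2$,
$$\sup_S|\hat\mu(S)-\mu(S)|=O\Big(\sqrt{(V+\log(2/\delta))/n}\Big).$$
This is the VC law of large numbers [Ver18, Section 8.3] together with the bounded differences inequality. The proof by symmetrization uses independence only, so the inputs need not be identically distributed.

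**Step 1: uniform convergence at low rank.** Set

$$
\pi=e^{-R^2/\sigma^2},\qquad \eta=\pi/32,\qquad k=\lceil4\log(1/\eta)\rceil .
$$

For $A\in\mathbb R^{d\times k}$ and $a\in\mathbb R^d$, let $S_{A,a}=\{x:\|A^\top(x-a)\|^2\le4\}$. These sets form a class of VC dimension $O(kd)$. Since $R/\sigma\ge1$, the assumed sample size ensures that, with probability at least $1-\delta/2$,

$$
|\hat\mu(S_{A,a})-\mu(S_{A,a})|\le\eta\qquad\text{for all }A,a. \tag{6}
$$

Also $\mathbb E\sum_i\|x_i\|^2\le nd$, so the bound on $\max_i\|x_i\|^2$ fails with probability at most $\delta/2$. From now on, fix inputs satisfying (6).

**Step 2: a lower bound on the mass.** Fix $a\in B_R$ and $Q\succeq0$. The case $Q=0$ is trivial, so rescale to $\operatorname{tr}Q=1$. Let $A=Q^{1/2}G/\sqrt k$, where $G\in\mathbb R^{d\times k}$ has independent standard Gaussian entries.

Since $\mathbb E\|A\|_F^2=1$, we have $\|A\|_F^2\le2$ with probability at least $1/2$. For such $A$, Assumption 1(a) and Markov's inequality give $\mu(S_{A,0})\ge1/2$. Assumption 1(b) then gives $\mu(S_{A,a})\ge\pi/4$. By (6),

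$$
\mathbb E_G\,\hat\mu(S_{A,a})\ge\frac12\Big(\frac\pi4-\eta\Big). \tag{7}
$$

**Step 3: returning to $Q$.** For fixed $x$, the variable $\|A^\top(x-a)\|^2$ has the law of $\|x-a\|_Q^2\,\chi_k^2/k$. If $\|x-a\|_Q>4$, the Chernoff bound gives

$$
\mathbb P_G(x\in S_{A,a})\le\mathbb P(\chi_k^2\le k/4)\le\big(\tfrac14e^{3/4}\big)^{k/2}\le e^{-k/4}\le\eta .
$$

Hence $\mathbb E_G\,\hat\mu(S_{A,a})\le\hat\mu(\|x-a\|_Q\le4)+\eta$. Combining this with (7),

$$
\hat\mu(\|x-a\|_Q\le4)\ge\frac\pi8-\frac{3\eta}2=\frac{5\pi}{64}\ge\frac\pi{16}.
$$

This holds for all $Q$ and $a$ on the single event (6). $\blacksquare$

## Appendix B. Power Transformation for Polynomial Targets

We use the following classical facts, for real polynomials of degree at most $q$.

- **(P1) Chebyshev.** If $p$ is univariate and $|p|\le1$ on $[-1,1]$, then $|p(t)|\le(2|t|)^q$ for $|t|\ge1$.
- **(P2) Bernstein.** Under the same hypothesis, $|p|\le(1+\sqrt2)^q$ on the complex unit disc. By Cauchy's estimate, every coefficient of $p$ is at most $3^q$ in absolute value.
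- **(P3) Markov–Kellogg [Kel28].** In any dimension, $\sup_{B_1}\|\nabla p\|\le q^2\sup_{B_1}|p|$. By a linear change of variables, if $\mathcal E$ is a centered ellipsoid with norm $\|\cdot\|_{\mathcal E}$, then
$$|p(a)-p(b)|\le q^2\|a-b\|_{\mathcal E}\,\sup_{\mathcal E}|p|\qquad\text{for }a,b\in\mathcal E.$$
- **(P4) Banach.** For a symmetric tensor $T$ and unit vectors $u_1,\dots,u_j$, we have $|T(u_1,\dots,u_j)|\le\sup_{\|u\|=1}|T(u,\dots,u)|$.

If $f=f\circ\Pi$, applying (P1) on the line through $\Pi x$ gives

$$
|f(x)|\le2^q\|f\|_\infty(1+\|\Pi x\|^2)^{q/2},
$$

which is (2).

### B.1 Proof of Proposition 4

Write $h=h\circ\Pi$, where $\Pi$ has rank at most $m$. Call an index *clean* if $|v_i-h(x_i)|\le1$.

**Part 1.** For a clean index, (2) gives

$$
|v_i|\le2^q(1+\|\Pi x_i\|^2)^{q/2}+1\le4^q(1+\|\Pi x_i\|^2)^{q/2}.
$$

So $z_i\le1+x_i^\top\Pi x_i$, and this index contributes nothing to $L_v(\Pi)$. Every other summand in (4) is at most $\Lambda$. Therefore $L_v(\Pi)\le\Lambda\beta$. Since $\Pi\in\mathcal K_m$, the subroutine accepts.

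**Part 2.** Suppose $H\in\mathcal K_m$ and $L_v(H)\le2\Lambda\beta$. Let $\mathcal E$ be the unit ball of the norm

$$
\|a\|_{\mathcal E}^2=\frac{\|a\|_H^2}{s^2}+\frac{\|a\|^2}{R^2}.
$$

Since $H\preceq I_d$ and $R\ge s$, we have $\|a\|_{\mathcal E}\le\sqrt2\,\|a\|/s$. In particular, $B_1\subset\mathcal E\subset B_R$.

*Step 1: $h$ is bounded near each point of $\mathcal E$.* Call an index *good* if it is clean and $z_i\le2+\|x_i\|_H^2$. By Markov's inequality, the number of indices that are not good is at most

$$
(2\Lambda+1)\beta n<\tfrac1{16}e^{-R^2/\sigma^2}n .
$$

Fix $a\in\mathcal E$ and put $\rho=4\sqrt{2m}$. Definition 2, applied with $Q=H+\Pi$, provides a good index $i$ such that

$$
\|x_i-a\|_H\le\rho,\qquad\|\Pi(x_i-a)\|\le\rho .
$$

Since $\rho\le s/5$ and $s\ge32$, we get $z_i\le2+(s+\rho)^2<2s^2=\Lambda$. The truncation in (4) is therefore inactive, and $|v_i|\le(32s^2)^{q/2}\le(6s)^q$. As $i$ is clean, $|h(x_i)|\le2(6s)^q=M/2$.

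Set $a'=a+\Pi(x_i-a)$. Then $\Pi a'=\Pi x_i$, and hence

$$
|h(a')|\le\frac M2,\qquad\|a'-a\|_{\mathcal E}\le\frac{\sqrt2\,\rho}s=\frac1{4q^2}. \tag{8}
$$

*Step 2: $h$ is bounded on $\mathcal E$.* Let $|h|$ attain its maximum $M_0$ over $\mathcal E$ at $a_0$. Apply (8) with $a=(1-\frac1{4q^2})a_0$. The resulting point $a'$ lies in $\mathcal E$ and satisfies $\|a'-a_0\|_{\mathcal E}\le\frac1{2q^2}$. By (P3),

$$
M_0\le|h(a')|+\frac{M_0}2\le\frac M2+\frac{M_0}2 .
$$

Thus $M_0\le M$, and in particular $\|h\|_\infty\le M$.

*Step 3: $h$ is nearly constant along $W^\perp$.* Let $x\in B_1$ and $u=x-\Pi_Wx$. By the definition of $W$, we have $\|u\|_H\le s/R$, so $\|u\|_{\mathcal E}\le\sqrt2/R$. Both $x$ and $\Pi_Wx$ lie in $\mathcal E$. By (P3),

$$
|h(x)-h(\Pi_Wx)|\le\frac{2q^2M}R=\frac{\varepsilon_0}2.\qquad\blacksquare
$$

### B.2 Proof of Lemma 5

Write a polynomial as $g(x)=\sum_{j=0}^q\langle T_j,x^{\otimes j}\rangle$ with symmetric tensors $T_j$. Set $\|g\|_F^2=\sum_j\|T_j\|_F^2$. By Cauchy–Schwarz,

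$$
\|g\|_\infty\le\sqrt{q+1}\,\|g\|_F. \tag{9}
$$

Conversely, (P2) on lines through the origin, followed by (P4), bounds every entry of $T_j$ by $3^q\|g\|_\infty$ in any orthonormal basis. If $g$ has rank at most $4r$, a suitable basis leaves at most $(4r)^q$ nonzero entries in each $T_j$. For such $g$,

$$
\|g\|_F\le\sqrt{q+1}\,(6\sqrt r)^q\,\|g\|_\infty. \tag{10}
$$

Let $\Gamma(g)$ be the matrix with $d$ rows obtained by flattening $T_1,\dots,T_q$ along their first index and concatenating the results. Let $P$ project onto the leading $\min\{r,\operatorname{rank}\Gamma(p)\}$ left singular vectors of $\Gamma(p)$. Define $\mathsf{Trunc}(p)=p\circ P$.

The matrix $\Gamma(f)$ has rank at most $r$. The Eckart–Young theorem therefore gives

$$
\|(I-P)\Gamma(p)\|_F\le\|\Gamma(p)-\Gamma(f)\|_F\le\|p-f\|_F .
$$

On order-$j$ tensors, $I-P^{\otimes j}$ is dominated by the sum of the $j$ commuting projections that apply $I-P$ to one index. The tensors are symmetric, so

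$$
\|p-p\circ P\|_F^2\le q\,\|(I-P)\Gamma(p)\|_F^2 .
$$

Consequently $\|f-p\circ P\|_F\le(1+\sqrt q)\|f-p\|_F$. Since $f-p$ has rank at most $4r$, inequalities (9) and (10) give the claimed bound.

We store $p$ as an orthonormal frame of at most $3r$ vectors, together with a polynomial in those coordinates. The singular value decomposition then has size depending only on $q$ and $r$. $\blacksquare$

### B.3 Proof of Theorem 6

Work on the event of Proposition 3, with $R$ from (3). We prove by induction that $f_t\in\mathcal P_{q,r}$ and $\|f_*-f_t\|_\infty\le\theta_t$. This holds for $t=0$.

Suppose it holds at time $t$, and that $\varepsilon_0\theta_t\ge\tau$. Put $h=(f_*-f_t)/\theta_t$. Then $h\in\mathcal P_{q,2r}$ and $\|h\|_\infty\le1$. Moreover, $|v_i-h(x_i)|\le\varepsilon_0$ for all but at most $\beta n$ indices.

*Step 1 succeeds.* By Proposition 4, $\mathsf{Lift}$ accepts, and $\|h-h\circ\Pi_W\|_\infty\le\varepsilon_0/2$. The polynomial $h\circ\Pi_W$ belongs to the set covered by $\mathcal N(W)$. Hence some $p_0\in\mathcal N(W)$ satisfies $\|h-p_0\|_\infty\le\varepsilon_0$.

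*Step 2 succeeds.* For each $p\in\mathcal N(W)$, the labels $(v_i-p(x_i))/\varepsilon_0$ satisfy the hypothesis of Proposition 4 for the polynomial $(h-p)/\varepsilon_0\in\mathcal P_{q,4r}$. By Part 1, the candidate $p_0$ is accepted. By Part 2, every accepted candidate satisfies $\|h-p\|_\infty\le M\varepsilon_0$.

*Step 3 halves the error bound.* Since $f_t+\theta_tp\in\mathcal P_{q,3r}$, Lemma 5 gives

$$
\|f_*-f_{t+1}\|_\infty\le\kappa\,\theta_t\,\|h-p\|_\infty\le\kappa M\varepsilon_0\theta_t=\theta_t/2 .
$$

This completes the induction. The algorithm stops after $O(\log(2+B/\tau))$ rounds, with $\theta_t<\tau/\varepsilon_0$. The quantities $1/\varepsilon_0$, $R^2$ and $\Lambda$ are all at most $(2qr)^{O(q)}$, which gives the stated constants.

Each round makes $O_{q,r}(1)$ calls to $\mathsf{Lift}$. Each call minimizes over $\mathcal K_m$ a convex function whose Lipschitz constant is at most $\max_i\|x_i\|^2\le2nd/\delta$. The ellipsoid method does this in time polynomial in $n$, $d$, $\log(1/\delta)$ and $\log(1/\beta)$. By the sample size assumption, this is $\mathrm{poly}(n)$. $\blacksquare$

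## Appendix C. Lipschitz Targets

Throughout, $f_*=f_*\circ\Pi$ with $\Pi$ of rank at most $r$. Put $\rho=4\sqrt{2r}$, so that $\rho\ge5$ and $\gamma R=5\rho$.

### C.1 Proof of Proposition 7

We have $|y_i-y_j|\le\|\Pi(x_i-x_j)\|+2$. Hence $H=\Pi$ satisfies every constraint in (5) with slack at least one. A solution can thus be found by minimizing the largest violation to additive accuracy one. Every solution satisfies

$$
|y_i-y_j|\le3+\|x_i-x_j\|_H. \tag{11}
$$

For $a\in B_R$, apply Definition 2 with $Q=H+\Pi$. It gives an index $i(a)$ such that

$$
\|x_{i(a)}-a\|_H\le\rho,\qquad|y_{i(a)}-f_*(a)|\le\rho+1 .
$$

Applying (11) to $i(a)$ and $i(b)$,

$$
|f_*(a)-f_*(b)|\le2(\rho+1)+3+2\rho+\|a-b\|_H\le\|a-b\|_H+5\rho .
$$

The nearest neighbor $j(a)$ also satisfies $\|x_{j(a)}-a\|_H\le\rho$. Applying (11) to $j(a)$ and $i(a)$,

$$
|y_{j(a)}-f_*(a)|\le3+2\rho+(\rho+1)\le5\rho.\qquad\blacksquare
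$$

### C.2 Proof of Theorem 8

Take $\gamma=\varepsilon/10$, so that $R^2=O(r/\varepsilon^2)$, and work on the event of Proposition 3. Solve (5), and define $F(u)=y_{j(Ru)}/R$ for $u\in B_1$. By homogeneity and Proposition 7, for all $u,u'\in B_1$,

$$
|f_*(u)-f_*(u')|\le\|u-u'\|_H+\gamma,\qquad|F(u)-f_*(u)|\le\gamma. \tag{12}
$$

Taking $u'=\Pi_Wu$ shows that $\|f_*-f_*\circ\Pi_W\|_\infty\le2\gamma$.

**Reducing to $r$ directions.** Let $\mathcal U$ be a $\gamma$-net of $W\cap B_1$. Let $\mathcal V$ be a $\gamma$-net, in operator norm, of the orthogonal projections of rank at most $r$ with range in $W$. The algorithm chooses

$$
P\in\arg\min_{P'\in\mathcal V}\ \max_{u\in\mathcal U}|F(u)-F(P'u)| .
$$

It outputs $\hat f(x)=\|Px\|\,F(Px/\|Px\|)$, with $\hat f(x)=0$ when $Px=0$.

**Uniform error.** Let $P_*$ project onto $\Pi_W(\operatorname{range}\Pi)$. For $u\in W$, the vector $u-P_*u$ lies in $W$ and is orthogonal to this subspace. It is therefore orthogonal to $\operatorname{range}\Pi$, and $f_*(u)=f_*(P_*u)$.

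By (12), the member of $\mathcal V$ nearest to $P_*$ has objective value at most $3\gamma$. The chosen $P$ thus satisfies $|f_*(u)-f_*(Pu)|\le5\gamma$ on $\mathcal U$. By the Lipschitz property, the same difference is at most $7\gamma$ on $W\cap B_1$. Since $P\Pi_W=P$, we obtain $\|f_*-f_*\circ P\|_\infty\le9\gamma$.

Finally, (12) and homogeneity give $|\hat f(x)-f_*(Px)|\le\gamma\|Px\|$. Hence $\|\hat f-f_*\|_\infty\le10\gamma=\varepsilon$.

**Prediction error.** Let $\Pi'$ project onto $\operatorname{range}P+\operatorname{range}\Pi$, which has dimension at most $2r$. The difference $\hat f-f_*$ is positively homogeneous and depends only on $\Pi'x$. Therefore $|\hat f(x)-f_*(x)|\le\varepsilon\|\Pi'x\|$ for all $x$. Since $\mathbb E_\nu\|\Pi'x\|^2\le2r$, the bound follows.

**Running time.** Program (5) takes time $\mathrm{poly}(n)$, as in Appendix B.3, and so does each evaluation of $F$. Since $\dim W\le r/\gamma^2$, grids give both nets in time $\exp(O(r^2\gamma^{-2}\log(2r/\gamma)))$. $\blacksquare$

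### C.3 Proof of Corollary 9

Let $v$ be a subgradient at $a\in B_{R/2}$, and let $u\in W^\perp$ be a unit vector. Then $\|u\|_H\le\gamma$. By convexity and Proposition 7,

$$
\tfrac R2\langle v,u\rangle\le f_*\big(a+\tfrac R2u\big)-f_*(a)\le\tfrac{\gamma R}2+\gamma R .
$$

Maximizing over $u$ gives $\|v-\Pi_Wv\|\le3\gamma$. $\blacksquare$

### C.4 Proof of Proposition 10

Suppose two targets at distance greater than $2\varepsilon$ produce identical data outside an event of probability $p$. The two success probabilities of any estimator then sum to at most $1+p$. If both are at least $3/4$, we must have $p\ge1/2$. Fix a unit vector $u$.

For the first claim, take $x_i\sim\mathcal N(0,\sigma^2I_d)$ and the targets $\pm2\varepsilon\langle u,x\rangle$. Zero labels are admissible for both unless some $|\langle u,x_i\rangle|$ exceeds $1/(2\varepsilon)$. Hence $p\le2ne^{-1/(8\varepsilon^2\sigma^2)}$.

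For the second claim, take $x_i\sim\mathcal N(u/2,\sigma^2I_d)$ and the targets $\pm\max\{0,-\langle u,x\rangle\}$. All noiseless labels vanish unless some $\langle u,x_i\rangle$ is negative. Hence $p\le ne^{-1/(8\sigma^2)}$.

Both input laws satisfy Assumption 1, and the two bounds follow. $\blacksquare$
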